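# When Does Learning Require Memorization? What Survives Retelling

Claude

*Autonomous unpublished manuscript*

## Abstract

Memorization of training data is known to be necessary for accurate learning in several specific models, beginning with Feldman's long-tailed mixtures. These results leave open which learning problems require it and how much accuracy depends on it.

We answer both questions for every classification problem with a known input distribution, finitely many labels and an arbitrary prior on the labeling rule. Let a teacher label $n$ random inputs, let a student draw a rule from the posterior, and let the student teach the next generation. We prove that the best error attainable without memorization equals the error of the best prediction from a distant generation, up to a vanishing additive term and a factor $1+o(1)$ in the sample size. It also equals the best error of a learner whose independently trained models agree on almost all test points. For the square loss, away from jumps of the learning curve, near-optimal learning requires memorizing a constant fraction of the examples if and only if the Bayes predictor has nonvanishing variance. Our lower bounds assume no subpopulation structure, smoothness or coupling, and the memorization they establish is visible in predictions on $O(n)$ random inputs.

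## 1 Introduction

Accurate models often depend strongly on individual training examples. This dependence is a privacy risk, and classical theory gives little reason to expect it to help. Feldman [Fel20] proposed a reason. When the data consist of many rare subpopulations, one example may be the only evidence about its subpopulation, so a learner that does not memorize it loses accuracy. Later work proved that some form of memorization is also needed in cluster classification, linear regression and convex optimization (see Sec. 1.3).

Each of these arguments uses the structure of its model. Feldman's assumes disjoint subpopulations with constant labels. On continuous domains it also assumes that the prediction on a training point is coupled to the predictions on its subpopulation. It has remained unclear whether long tails are one cause of memorization among many, and how to tell whether a general problem needs memorization at all.

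### 1.1 Our contribution

We give a necessary and sufficient condition and determine how much accuracy is at stake. Both come from a thought experiment, known as iterated learning, which we call *retelling*. The true rule $f_0$ labels $n$ random inputs. A student draws $f_1$ from the posterior given these examples. Then $f_1$ labels $n$ new inputs for the next student, and so on.

In a long-tailed mixture, a common subpopulation appears in every generation's dataset and its label is passed on. A subpopulation of frequency about $1/n$ is soon missed and its label is lost. Retelling thus separates the head of the mixture from its tail. The experiment makes sense for any prior, and we prove that it always identifies what can be learned without memorization.

#### 1.1.1 Overview

Following [Fel20], we measure the memorization of an example by the effect of removing it. We use the total variation distance between the two output distributions, and write $\mathtt{mem}_n(\mathcal A)$ for its expected average over the $n$ examples.

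Let $\mathtt{surv}_{n,T}$ be the smallest error with which the labels of $f_0$ can be predicted from $f_T$. Our main result (Thms. 2.9 and 3.1, Cor. 3.5) states that, for every problem and bounded loss,

$$\min_{\mathcal A:\ \mathtt{mem}_n(\mathcal A)\le\gamma}\mathtt{err}_n(\mathcal A)\ \approx\ \mathtt{surv}_{n,T}\qquad(\gamma\to0,\ T\to\infty).$$

Each side bounds the other after an arbitrarily small relative increase in $n$. The relation between $\gamma$ and $T$ does not depend on $n$, the domain or the prior. A third equivalent condition is that two models trained on independent datasets make nearly the same predictions. This equivalence also has a worst-case form with no prior (Cor. 4.2).

**Near-optimal learners:** Consider the square loss. Let $\mathtt{opt}_n$ be the optimal error with $n$ examples, and let $v_n$ be the variance of the Bayes predictor across datasets drawn from the same rule. For $m$ labels, every $k\ge1$ and every learner with memorization $\gamma$, we show that

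$$\mathtt{err}_n(\mathcal A)\ \ge\ \mathtt{opt}_{n+k}+\frac{v_n}{6}-\frac nk\,\gamma\ln\frac{em}{2\gamma}.$$

A version of this inequality shows when the noise in the labels must be memorized. Conversely, memorization can be avoided when $v_n$ is small.

**The long tail of a general problem:** Retelling defines a spectral measure on $[0,1]$. In a mixture, a subpopulation contributes an atom at its probability of being sampled. In general, near-optimal learning under the square loss needs memorization exactly when this measure has weight away from both endpoints (Sec. 2.6). In this spectral sense a long tail is the only cause of memorization.

**The argument:** If a learner memorizes little, its training set can be exchanged for an independent one in all but a few positions while its output is held fixed. So the output tells little to someone who already holds an independent dataset. Conversely, any information with this property can be simulated by a learner that memorizes little. Together these facts let us simulate an ensemble of two independently trained models from barely more than one dataset. Ensembling improves the square loss whenever the models disagree, so repeating it must lead to agreement. Predictions on which independent runs agree survive retelling.

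### 1.2 Known empirical evidence

Feldman and Zhang [FZ20] found that memorized examples contribute substantially to test accuracy. Distillation tends to reduce memorization [LNR+24], and training generative models on their predecessors' output erases the tails of the distribution first [SSZ+24]. Our results connect these observations for ideal Bayesian learners. We report no new experiments.

### 1.3 Related work

Brown et al. [BBFST21] construct problems on which accurate models must contain much information about their training data. Attias et al. [ADHLR24] prove related bounds for convex optimization. Near-interpolation is necessary in some linear regression problems [CDK22]. Cheng and Barber [CB26] extend this to linear models with general smooth priors and give sufficient conditions in both directions. A correction to the frequency calculation in [Fel20] appears in [AT26]; we do not use that calculation.

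The closest general approach is that of Feldman, Kornowski and Lyu [FKL25] and Feldman, Lyu and Talwar [FLT26]. They derive information lower bounds from a strong data processing inequality between the parameter and the dataset. This is a sufficient condition that must be established for each problem, and it gives sharp rates in several. We study the same channel, but use its spectrum as seen by the labeling rule, and obtain a converse for every prior. We know of no earlier characterization in this generality.

Our notion of agreement is a version of approximate replicability [HIY25]. Exact replicability is equivalent to privacy only up to a quadratic increase in sample size [BGH+23], whereas our equivalence loses a factor $1+o(1)$.

Several of our tools are standard. The retelling chain appears in [Eat92, GK07, CW16], and the positivity of its operator in [LWK94]. Lemma 2.4 is the conditioning argument of [Mon08, RT12]. The gain from averaging predictors that disagree is due to [KV95] and is used to prove agreement in [EGH+26]. Leave-one-out distinguishability of models is studied in [YBHS24].

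## 2 Memorization and Near-Optimal Prediction

In this section we bound the error of learners that memorize little, and then construct such learners. For the square loss the two results determine when near-optimal learning needs memorization.

### 2.1 Preliminaries

All spaces are standard Borel, all maps are measurable, and information is measured in nats. We write $\mathtt{TV}$ for total variation distance. Pinsker's and Jensen's inequalities give

$$\mathbf E\,\mathtt{TV}\big(\mathrm{law}(U\mid V,Z),\ \mathrm{law}(U\mid Z)\big)\le\sqrt{I(U;V\mid Z)/2}.\tag{1}$$

The label set is $Y=[m]$ with $m\ge2$, and $\Delta(Y)\subset\mathbb R^m$ is the probability simplex. The function
$$\varphi(p)=p\ln(em/p),\qquad\varphi(0)=0,$$
is continuous, concave and increasing on $[0,2]$.

### 2.2 Problem setup

A problem consists of a distribution $D$ on a domain $X$, a prior $\mathcal F$ on rules $f:X\to\Delta(Y)$, and a loss. An example is $z=(x,y)$ with $x\sim D$ and $y\sim f(x)$, so label noise is allowed. A dataset $S$ consists of $n$ examples that are independent given $f$. An example or dataset is *fresh* if, given $f$, it is independent of everything else. Since inputs are independent of $f$,

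$$I(S;f)\le n\ln m.\tag{2}$$

Predictions $a$ lie in a compact metric space, and the loss $\ell(a,x,y)\in[0,1]$ is continuous in $a$. The main cases are classification error and the square loss $\frac12\|a-e_y\|_2^2$, where $a\in\Delta(Y)$ and $e_y$ is the point mass at $y$.

A model $h$ assigns a distribution $h(x)$ over predictions to each input. A learner $\mathcal A$ is a randomized map from datasets to models, and may depend on the problem. Its expected loss on a fresh example, averaged over $f\sim\mathcal F$, is $\mathtt{err}_n(\mathcal A)$.

A *hint* is any random variable $W$ jointly distributed with $f$. We write $\mathtt{opt}(W)$ for the smallest expected loss on a fresh example of a predictor that sees $W$ and $x$. In particular $\mathtt{opt}_n:=\mathtt{opt}(S)$. Let $g_W(x)=\mathbf E[f(x)\mid W]$. For a random function $g$, put $\|g\|^2=\mathbf E\|g(x)\|_2^2$ with an independent $x\sim D$. Under the square loss,

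$$\mathtt{opt}(W)=\tfrac12\big(1-\|g_W\|^2\big),\qquad \mathtt{opt}(W)-\mathtt{opt}(W,V)=\tfrac12\|g_{W,V}-g_W\|^2.\tag{3}$$

**Definition 2.1.** For a randomized algorithm $\mathcal A$ with any output space, let
$$\mathtt{mem}_n(\mathcal A)=\frac1n\sum_{i=1}^n\mathbf E_S\,\mathtt{TV}\big(\mathcal A(S),\mathcal A(S^{\setminus i})\big),$$
where $S^{\setminus i}$ omits the $i$-th example.

Feldman's label memorization compares the same two distributions on the single event that $h$ predicts $y_i$ at $x_i$. Our upper bounds therefore apply to its average. A general lower bound cannot be restricted to that event. As he observes, when $D$ has no atoms a model can be edited at its training inputs at no cost.

Our lower bounds instead need only the model's ordinary predictions. Let $\mathcal A^{[q]}$ run $\mathcal A$, draw $q$ independent inputs from $D$, and output these inputs with one sampled prediction on each. By data processing, $\mathtt{mem}_n(\mathcal A^{[q]})\le\mathtt{mem}_n(\mathcal A)$. Appendix A shows that $q=O(n)$ predictions retain the learner's accuracy.

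**Lemma 2.2.** The output $W$ of $\mathcal A^{[q]}$ satisfies $\mathtt{opt}(W)\le\mathtt{err}_n(\mathcal A)+\sqrt{n\ln m/(2q)}$.

For a deterministic classifier, $\mathtt{mem}_n(\mathcal A^{[q]})=\Omega(1)$ with $q=O(n)$ has a concrete meaning. For a constant fraction of the examples, removing the example changes the predictions on a region of probability $\Omega(1/n)$.

### 2.3 The cost of not memorizing

The following lemma is the basis of all our lower bounds.

**Lemma 2.3.** Let $W\sim\mathcal A(S)$, and let $R$ be a fresh dataset of the same size $n$. Then
$$I(W;f\mid R)\le n\,\varphi\big(2\,\mathtt{mem}_n(\mathcal A)\big).$$

*Proof.* Let $\mu$ be the law of $(f,W,S,R)$. Let $\sigma_i$ exchange the $i$-th examples of $S$ and $R$, and let $S^{(i)}$ be $S$ after this exchange. The exchange preserves the law of $(f,S,R)$, so
$$p_i:=\mathtt{TV}(\mu,\sigma_i\mu)=\mathbf E\,\mathtt{TV}\big(\mathcal A(S),\mathcal A(S^{(i)})\big).$$
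The triangle inequality through $\mathcal A(S^{\setminus i})$ gives $\frac1n\sum_ip_i\le2\,\mathtt{mem}_n(\mathcal A)$.

Let $\mu_i=\min(\mu,\sigma_i\mu)$. Consider the Metropolis step that applies $\sigma_i$ with probability $d\mu_i/d\mu$, evaluated at the current state, and otherwise does nothing. Since $\sigma_i$ is an involution, $\sigma_i\mu_i=\mu_i$. The step therefore sends $\mu$ to $\sigma_i\mu_i+(\mu-\mu_i)=\mu$, and it rejects the exchange with probability $p_i$.

Apply these steps for $i=1,\dots,n$ in order. The result $(f,W,S',R')$ again has law $\mu$. Let $J$ be the set of rejected indices, so that $\Pr[i\in J]=p_i$.

Let $X'$ consist of all inputs of $R'$. Let $C_i$ be the $i$-th label of $R'$ if $i\in J$, and a blank otherwise. The $i$-th example of $R$ lies in $S'$ when $i\notin J$ and in $R'$ when $i\in J$. Hence $R$ is a function of $(S',X',C)$, and
$$I(f;W,R)\le I(f;W,S')+I(f;X'\mid W,S')+H(C).$$

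We bound the three terms using the fact that $(f,W,S',R')$ has law $\mu$. The first equals $I(f;S')=I(f;R)$, because $W$ and $f$ are independent given $S'$. The second is zero, because $X'$ is independent of $(f,W,S')$. For the third, the binary entropy of $p_i$ is at most $p_i\ln(e/p_i)$, so $H(C_i)\le\varphi(p_i)$.

Subtracting $I(f;R)$, which is finite by (2), gives $I(W;f\mid R)\le\sum_i\varphi(p_i)$. The claim follows by concavity. ∎

A few bits can be very useful at one particular sample size. The next lemma shows that they cannot be useful at all nearby sizes. Extend $R=R_n$ by fresh examples $z_{n+1},z_{n+2},\dots$, and write $R_j$ for the first $j$ examples.

**Lemma 2.4.** If $I(W;f\mid R_n)\le b$ and $k\ge1$, then $I(W;z_{j+1}\mid R_j)\le b/k$ for some $n\le j<n+k$.

*Proof.* These $k$ quantities sum to $I(W;R_{n+k}\mid R_n)$, which is at most $I(W;f\mid R_n)$ by data processing. ∎

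The *variance of the Bayes predictor* is $v_n=\frac12\|g_S-g_R\|^2$, where $R$ is a fresh dataset of size $n$.

**Theorem 2.5.** Under the square loss, for every $k\ge1$, the output $W$ of any algorithm $\mathcal A$ on $n$ examples satisfies
$$\mathtt{opt}(W)\ge\mathtt{opt}_{n+k}+\frac{v_n}6-\frac n{2k}\,\varphi\big(2\,\mathtt{mem}_n(\mathcal A)\big).$$

When $\mathcal A$ is a learner, $\mathtt{err}_n(\mathcal A)\ge\mathtt{opt}(W)$. By Lemma 2.2, its error obeys the same bound with $\mathtt{mem}_n(\mathcal A^{[q]})$, at an additional cost of $\sqrt{n\ln m/(2q)}$.

*Proof.* Put $s=\mathtt{opt}(W)-\mathtt{opt}_n$ and $t=\mathtt{opt}_n-\mathtt{opt}(W,R)$. Since $g_{W,S}=g_S$, eq. (3) gives
$$\|g_S-g_W\|^2=2s,\qquad\|g_W-g_{W,R}\|^2=2(s+t),\qquad\|g_{W,R}-g_R\|^2=2t.$$
By the triangle inequality,
$$\sqrt{v_n}\le\sqrt s+\sqrt{s+t}+\sqrt t\le(1+\sqrt2)\sqrt{s+t}.$$
Thus $\mathtt{opt}(W)-\mathtt{opt}(W,R)=s+t\ge v_n/6$.

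Let $b$ be the bound in Lemma 2.3, and take $j$ from Lemma 2.4. For probability vectors, $\mathrm{KL}(p\,\|\,p')\ge\frac12\|p-p'\|_1^2\ge\|p-p'\|_2^2$. Therefore
$$\|g_{W,R_j}-g_{R_j}\|^2\le I(W;z_{j+1}\mid R_j)\le b/k.$$
Using (3) once more,
$$\mathtt{opt}(W,R)\ge\mathtt{opt}(W,R_j)\ge\mathtt{opt}_j-\frac b{2k}\ge\mathtt{opt}_{n+k}-\frac b{2k}.\qquad∎$$

Comparing with $\mathtt{opt}_{n+k}$ costs little at typical sample sizes. The average of $\mathtt{opt}_n-\mathtt{opt}_{n+k}$ over $N\le n<2N$ is at most $k/N$, by telescoping.

### 2.4 Extension to label noise

The same argument detects dependence on the noise alone. Let $\tilde R$ have the same inputs as $S$, with labels redrawn independently from $f$. Let $\tilde S^{(i)}$ be $S$ with its $i$-th label taken from $\tilde R$. Define
$$\tilde v_n=\tfrac12\|g_S-g_{\tilde R}\|^2,\qquad\tilde\gamma=\frac1n\sum_i\mathbf E\,\mathtt{TV}\big(\mathcal A(S),\mathcal A(\tilde S^{(i)})\big).$$
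Both quantities vanish when labels are noiseless.

**Theorem 2.6.** In the setting of Theorem 2.5,
$$\mathtt{opt}(W)\ge\mathtt{opt}_{n+k}+\frac{\tilde v_n}6-\frac n{2k}\,\varphi(\tilde\gamma).$$

*Proof.* Repeat the proof of Lemma 2.3 with $\tilde R$ in place of $R$. Each exchange still preserves the law of $(f,S,\tilde R)$, and the average of the $p_i$ is $\tilde\gamma$. The term involving $X'$ vanishes because $X'$ is now a function of $S'$. Hence $I(W;f\mid\tilde R)\le n\varphi(\tilde\gamma)$. Lemma 2.4 and the proof of Theorem 2.5 then apply unchanged to $\tilde R$. ∎

### 2.5 Learning without memorization

Lemma 2.3 has a converse: a hint that adds little to a dataset can be simulated with little memorization.

**Lemma 2.7.** Suppose that $I(W;f\mid R_n)\le b$ for a fresh dataset $R_n$. Let $k\ge2$ and $\eta=2\sqrt{b/k}$. There is an algorithm $\mathcal B$ whose output $W'$ on a dataset $S$ of size $n+k$ satisfies
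$$\mathtt{mem}_{n+k}(\mathcal B)\le\eta,\qquad\mathtt{TV}\big((W',z),(W,z)\big)\le\eta,\qquad I(W';S\mid f)\le(n+k)\eta^2/2,$$
where $z$ is a fresh example.

*Proof.* By Lemma 2.4 with $k-1$ in place of $k$, some $j\le n+k-2$ has $I(W;z_{j+1}\mid R_j)\le2b/k=\eta^2/2$. Let $\pi_j(R_j)$ be the conditional law of $W$ given $R_j$. By (1),
$$\mathbf E\,\mathtt{TV}\big(\pi_{j+1}(R_{j+1}),\pi_j(R_j)\big)\le\eta/2.\tag{4}$$
The examples are exchangeable jointly with $W$, so (4) holds whichever example is omitted.

The algorithm $\mathcal B$ selects a uniformly random ordered tuple of $j+1$ distinct indices. It applies $\pi_{j+1}$ to those examples and outputs a draw from the result.

To compare $\mathcal B(S)$ with $\mathcal B(S^{\setminus i})$, replace index $i$, if it is selected, by a uniformly random unselected index. This gives a uniform selection from the remaining indices. The two tuples differ in at most one position. Two applications of (4), with convexity of $\mathtt{TV}$, prove the first claim.

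For the second claim, $(W,z)$ has the law of a draw from $\pi_{j+1}(R_{j+1})$ paired with $z_{j+1}$. By (4), this is within $\eta/2$ of a draw from $\pi_j(R_j)$ paired with a fresh example. Another application of (4) shows that the latter is within $\eta/2$ of $(W',z)$.

Finally, condition on the selection and call the selected examples $R_{j+1}$. They are independent given $f$, so
$$I(W';S\mid f)\le\sum_{i\le j+1}I\big(W';z_i\mid R_{j+1}^{\setminus i},f\big)\le\sum_{i\le j+1}\mathbf E\,\mathrm{KL}\big(\pi_{j+1}(R_{j+1})\,\|\,\pi_j(R_{j+1}^{\setminus i})\big).$$
Each summand on the right equals $I(W;z_{j+1}\mid R_j)\le\eta^2/2$. ∎

**Definition 2.8.** The *retelling chain* with sample size $n$ starts at $f_0=f$. For $t\ge1$, the dataset $S_t$ consists of $n$ new examples from $f_{t-1}$, and $f_t$ is drawn from the posterior of $\mathcal F$ given $S_t$. We define $\mathtt{surv}_{n,T}=\mathtt{opt}(f_T)$.

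Given $S_t$, the rules $f_{t-1}$ and $f_t$ are independent and identically distributed. The chain is therefore stationary and reversible. By the Markov property, $\mathtt{surv}_{n,T}$ is nondecreasing in $T$.

**Theorem 2.9.** Let $T\ge1$, $k\ge2$ and $\eta=2\sqrt{n\ln m/(kT)}$. For every problem there is a learner $\mathcal A$ with
$$\mathtt{mem}_{n+k}(\mathcal A)\le\eta,\qquad\mathtt{err}_{n+k}(\mathcal A)\le\mathtt{surv}_{n,T}+\eta.$$
Its model $h$ also satisfies $I(h;S\mid f)\le(n+k)\eta^2/2$.

*Proof.* Let $a_t=I(f_0;f_t)$. By (2), $a_1\le n\ln m$. Draw a fresh dataset $R$ of size $n$ from $f_0$, and draw $f_{-1}$ from the posterior given $R$. By reversibility, $(f_{-1},f_t)$ has the law of $(f_0,f_{t+1})$. Thus, for $t\ge1$,
$$I(f_t;f_0\mid R)=I(f_t;f_0)-I(f_t;R)\le a_t-I(f_t;f_{-1})=a_t-a_{t+1}.$$
Summing over $t\le T$ shows that some $t\le T$ has $I(f_t;f_0\mid R)\le n\ln m/T$.

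Apply Lemma 2.7 to $W=f_t$, and feed its output to the optimal predictor for $f_t$. The error is at most $\mathtt{surv}_{n,t}+\eta\le\mathtt{surv}_{n,T}+\eta$. The other two bounds are preserved by postprocessing. ∎

This learner is a form of self-distillation. It draws a rule from the posterior given a subsample, retells it for $t$ generations, and predicts from the result.

### 2.6 From tails to spectra

Let $K$ be the transition operator of the retelling chain, acting on the first variable of functions in $L^2(\mathcal F\times D;\mathbb R^m)$. Then $K=C^*C$, where $C$ is conditional expectation given the dataset. So $K$ is self-adjoint with spectrum in $[0,1]$. Let $\nu_n$ be its spectral measure for the function $\iota(f,x)=f(x)$, so that $\langle\iota,K^t\iota\rangle=\int\kappa^t\,d\nu_n(\kappa)$.

**Lemma 2.10.** Under the square loss,
$$v_n=\int\kappa(1-\kappa)\,d\nu_n,\qquad\mathtt{surv}_{n,T}-\mathtt{opt}_n=\frac12\int(\kappa-\kappa^{2T})\,d\nu_n\le Tv_n.$$

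*Proof.* We have $g_S=C\iota$ and $\mathbf E[g_S\mid f]=K\iota$. Hence $\|g_S\|^2=\int\kappa\,d\nu_n$ and $v_n=\|g_S\|^2-\|K\iota\|^2$, which gives the first identity. By reversibility, $g_{f_T}=(K^T\iota)(f_T,\cdot)$, whose squared norm is $\int\kappa^{2T}d\nu_n$. Now use (3) and $\kappa-\kappa^{2T}\le2T\kappa(1-\kappa)$. ∎

**Corollary 2.11.** Consider a sequence of square-loss problems indexed by $n$, with $m$ fixed. Suppose the learning curve has no jump at $n$, meaning that $\mathtt{opt}_{n-k}-\mathtt{opt}_{n+k}\to0$ whenever $k=o(n)$. The following are equivalent.

1. Some learners with $n+o(n)$ examples have error $\mathtt{opt}_n+o(1)$ and memorization $o(1)$.
2. $v_n\to0$.
3. $\nu_n([\delta,1-\delta])\to0$ for every $\delta\in(0,1/2)$.

*Proof.* Lemma 2.10 gives the equivalence of 2 and 3, since $\nu_n$ has mass at most 1.

Assume 2. Choose $T\to\infty$ with $Tv_n\to0$, and choose $2\le k=o(n)$ with $kT/n\to\infty$. Then Theorem 2.9 gives 1.

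Assume 1, with sample size $n'$ and memorization $\gamma$. Choose $k=o(n)$ with $n\varphi(2\gamma)/k\to0$. Theorem 2.5 gives $v_{n'}\to0$. For nested datasets, (3) and the triangle inequality give $|\sqrt{v_n}-\sqrt{v_{n'}}|\le2\sqrt{|\mathtt{opt}_n-\mathtt{opt}_{n'}|}\to0$. ∎

## 3 General Losses and Error Levels

We now show that the learner of Theorem 2.9 is asymptotically optimal among learners that memorize little. This holds for every bounded loss, however far its error is from $\mathtt{opt}_n$.

**Theorem 3.1.** For all $m$, $T$ and $\varepsilon\in(0,1)$ there are $\gamma>0$ and integers $C,n_0$ with the following property. For every problem with $m$ labels, every $n\ge n_0$ and every learner with $\mathtt{mem}_n(\mathcal A^{[Cn]})\le\gamma$,
$$\mathtt{err}_n(\mathcal A)\ge\mathtt{surv}_{N,T}-\varepsilon\qquad\text{for all }N\ge(1+\varepsilon)n.$$

The proof passes through agreement between independently trained models.

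**Definition 3.2.** The *disagreement* of a learner is $\mathtt{dis}_n(\mathcal A)=\mathbf E\,\mathtt{TV}(h(x),h'(x))$. Here $x\sim D$, and $h,h'$ come from independent runs on independent datasets from the same $f$.

A learner that memorizes little can have large disagreement, for example by letting one global statistic of the dataset decide all its predictions. The next lemma shows that such disagreement is never needed for accuracy.

**Lemma 3.3.** For all $m$ and $\varepsilon,\delta\in(0,1)$ there are $\gamma>0$ and integers $C,n_0$ with the following property. If $n\ge n_0$ and $\mathtt{mem}_n(\mathcal A^{[Cn]})\le\gamma$, then some learner using at most $(1+\varepsilon)n$ examples has error at most $\mathtt{err}_n(\mathcal A)+\delta$ and disagreement at most $\delta$.

*Proof.* Set
$$L=\lceil9m/\delta^2\rceil,\quad r=\lceil3mL^2/\delta^2\rceil,\quad C=\lceil5\ln m/\delta^2\rceil,\quad n_0=\lceil2r/\varepsilon\rceil.$$
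Let $k=\lfloor\varepsilon n/r\rfloor\ge2$ and $N_t=n+tk$. For $t\le r$ we have $N_t\le(1+\varepsilon)n$ and $N_t/k\le4r/\varepsilon$.

*Constructing the ensembles.* We define hints $W_t$ and numbers $b_t$ with $I(W_t;f\mid R_{N_t})\le b_t$ for a fresh dataset $R_{N_t}$. Let $W_0$ be the output of $\mathcal A^{[Cn]}$. By Lemmas 2.2 and 2.3,
$$\mathtt{opt}(W_0)\le\mathtt{err}_n(\mathcal A)+\delta/3,$$
and we may take $b_0=n\varphi(2\gamma)$.

Given $W_t$, Lemma 2.7 provides an algorithm $\mathcal B_t$ on $N_{t+1}$ examples, with parameter $\eta_t=2\sqrt{b_t/k}$. Run it independently on two fresh datasets, and let $W_{t+1}=(W'_t,W''_t)$ be the pair of outputs. The outputs are independent given $f$, so Lemma 2.3 gives
$$I(W_{t+1};f\mid R_{N_{t+1}})\le2I(W'_t;f\mid R_{N_{t+1}})\le2N_{t+1}\varphi(2\eta_t)=:b_{t+1}.$$
Although $W_{t+1}$ is defined using two datasets, the algorithm that simulates it needs only $k$ more examples than $\mathcal B_t$.

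The parameters satisfy
$$\eta_0\le4\sqrt{r\varphi(2\gamma)/\varepsilon},\qquad\eta_{t+1}\le6\sqrt{r\varphi(2\eta_t)/\varepsilon}.$$
Since $\varphi$ is continuous and vanishes at zero, we can choose $\gamma$, depending only on $m,\varepsilon,\delta$, so that $\sum_{t<r}\eta_t\le\delta/3$.

*Finding a stage with agreement.* Whatever the given loss is, we use the square loss as a potential. Let $o_t\in[0,\frac12]$ be the optimal square loss from $W_t$. Write $g_{W_t}=G_t(W_t)$ and put
$$u_t=\|G_t(W'_t)-G_t(W''_t)\|^2.$$
By Lemma 2.7, each of these two predictors has square loss at most $o_t+\eta_t$. Their average is a function of $W_{t+1}$, so the parallelogram identity gives
$$o_{t+1}\le o_t+\eta_t-u_t/8.$$
Summing over $t<r$ shows that $u_t\le12/r$ for some $t<r$. Fix this $t$.

*The learner.* Run $\mathcal B_t$ to obtain $W'_t$. To predict at $x$, draw $L$ independent labels from $G_t(W'_t)(x)$. Output a prediction that minimizes the average loss on these labels, with ties broken by a fixed rule.

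The prediction depends only on $x$ and the $L$ labels. So the disagreement is at most
$$L\cdot\mathbf E\,\mathtt{TV}\big(G_t(W'_t)(x),G_t(W''_t)(x)\big)\le L\sqrt{mu_t}/2\le\delta.$$

To bound the error, first apply the same prediction rule to $W_t$. Given $W_t$ and $x$, the test label has distribution $p=G_t(W_t)(x)$. Acting optimally for the empirical distribution $\hat p$ of the $L$ draws loses at most $\|\hat p-p\|_1$, whose expectation is at most $\sqrt{m/L}\le\delta/3$. Replacing $W_t$ by $W'_t$ costs at most $\eta_t$.

Lemma 2.7 also gives $\mathtt{opt}(W_{s+1})\le\mathtt{opt}(W_s)+\eta_s$ for the given loss and every $s$. The error is therefore at most
$$\mathtt{opt}(W_0)+\sum_{s\le t}\eta_s+\delta/3\le\mathtt{err}_n(\mathcal A)+\delta.\qquad∎$$

**Lemma 3.4.** For every learner $\mathcal A$, every $N\ge n$ and every $T\ge1$,
$$\mathtt{surv}_{N,T}\le\mathtt{err}_n(\mathcal A)+2T\,\mathtt{dis}_n(\mathcal A).$$

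*Proof.* Let $\bar h_f(x)$ be the average of the distributions $h(x)$ over models $h$ trained on data from $f$. By convexity, $\mathbf E\,\mathtt{TV}(h(x),\bar h_f(x))\le\mathtt{dis}_n(\mathcal A)$.

In the retelling chain with sample size $N$, train $h$ on the first $n$ examples of $S_t$. The pairs $(f_{t-1},S_t)$ and $(f_t,S_t)$ have the same law, so the preceding bound applies to both rules with this one model. Hence
$$\mathbf E\,\mathtt{TV}\big(\bar h_{f_{t-1}}(x),\bar h_{f_t}(x)\big)\le2\,\mathtt{dis}_n(\mathcal A).$$
Predicting with $\bar h_{f_0}$ has error $\mathtt{err}_n(\mathcal A)$. Summing over $t\le T$ shows that predicting with $\bar h_{f_T}$ costs at most $2T\,\mathtt{dis}_n(\mathcal A)$ more. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $\delta=\varepsilon/(2T+1)$, and apply Lemma 3.4 to the resulting learner. ∎

The upper and lower bounds meet in the limit.

**Corollary 3.5.** Consider any sequence of problems indexed by $n$, with $m$ fixed. For all but countably many $a>0$,
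$$\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \inf_{\mathcal A:\ \mathtt{mem}_{\lfloor an\rfloor}(\mathcal A)\le\gamma}\mathtt{err}_{\lfloor an\rfloor}(\mathcal A)\ =\ \lim_{T\to\infty}\ \limsup_{n\to\infty}\ \mathtt{surv}_{\lfloor an\rfloor,T}.$$

*Proof.* Call the two sides $U(a)$ and $V(a)$. The outer limits exist by monotonicity. For $a<a'$, Theorem 3.1 gives $V(a')\le U(a)$, and Theorem 2.9 gives $U(a')\le V(a)$. Thus $U$ is nonincreasing, and $V(a)$ lies between its one-sided limits at $a$. The two agree at every continuity point of $U$. ∎

### 3.1 Examples

**Long-tailed mixtures:** Suppose $D$ has disjoint components of weights $\alpha_j$, with independent uniform labels. One generation keeps the label of component $j$ if it samples that component, and otherwise redraws it. The probability of sampling it is $\kappa_j=1-(1-\alpha_j)^n$. For classification error,
$$\mathtt{opt}_n=\Big(1-\frac1m\Big)\sum_j\alpha_j(1-\kappa_j),\qquad\mathtt{surv}_{n,T}=\Big(1-\frac1m\Big)\sum_j\alpha_j(1-\kappa_j^T).$$
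The measure $\nu_n$ has mass $(1-1/m)\alpha_j$ at each $\kappa_j$, together with mass $1/m$ at 1. Its weight away from the endpoints comes from frequencies of order $1/n$. This recovers Feldman's criterion with no coupling assumption.

**Smooth models:** Suppose $f$ has a parameter $w\sim N(0,I_d)$, and the model is regular with Fisher information at most $\lambda I_d$ per example. For any square-integrable statistic $\psi(S)$, the Gaussian Poincaré and Cramér–Rao inequalities give
$$\mathrm{Var}\big(\mathbf E[\psi\mid w]\big)\le\mathbf E\big\|\nabla_w\mathbf E[\psi\mid w]\big\|_2^2\le n\lambda\,\mathbf E\,\mathrm{Var}(\psi\mid w).$$
An entropy version of this argument appears in [FLT26]. It follows that $K$ has norm at most $n\lambda/(1+n\lambda)$ on centered functions. If $n\lambda=O(1)$, a learner with vanishing memorization thus does asymptotically no better than one with no data. Logistic regression with $x\sim N(0,I_d/d)$ has $\lambda=1/(4d)$, so this applies at every fixed ratio $n/d$.

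**Sharp thresholds:** Divide the domain into finitely many blocks of weights $\alpha_j$. On block $j$, let inputs be uniform strings of $\lceil t_j\alpha_jn\rceil$ bits, labeled by an independent random parity. Take $an$ examples, where $a$ differs from every $t_j$. With high probability a block is learned exactly if $t_j<a$, and otherwise almost all its labels remain unpredictable. So the Bayes variance tends to zero and no memorization is needed.

The optimal classification error tends to $\frac12\sum_{t_j>a}\alpha_j$. These step functions can approximate the learning curve of a long-tailed mixture, so a slowly decaying learning curve is not by itself evidence that memorization is needed.

### 3.2 The role of the assumptions

Some slack in the sample size is necessary in Theorem 3.1. Let half the domain carry a random parity on $n/2$ bits, and give the other half a constant label. A dataset of size $n$ or $n-1$ determines the parity with probability tending to $1/2$. A learner that outputs the parity when it is determined, and otherwise guesses, has memorization $o(1)$ and error tending to $1/8$. One failed generation makes almost all the parity labels unpredictable, so $\mathtt{surv}_{n,T}\ge(1-2^{-T})/4-o(1)$.

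Some restriction on the information in the inputs is also necessary. Let $f$ be a random Boolean function on $n^2$ equally likely points. With probability $1/n$, replace the input by a complete description of $f$. A learner that uses only this description has memorization at most $1/n$ and error tending to $1/(2e)$. Yet retelling with $O(n)$ examples loses almost all of $f$ with constant probability in each generation.

## 4 Information, Replicability and Privacy

We now show that the characterization holds for other measures of memorization, and derive its consequences for stability and privacy.

### 4.1 Information about the dataset

The excess information of [BBFST21, FKL25] is $I(W;S\mid f)$. To define conditional mutual information [SZ20], arrange $2n$ examples $Z$ in pairs, let uniform bits $U$ select $S$ from them, and take $I(W;U\mid Z,f)$. This is at most the excess information. Appendix B proves the following analogue of Lemma 2.3.

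**Lemma 4.1.** If $I(W;U\mid Z,f)\le\gamma n$ with $\gamma\le1$, then $I(W;f\mid R)\le n\varphi(\sqrt{2\gamma})$ for a fresh dataset $R$ of size $n$.

Lemma 3.3 uses its hypothesis only to bound $b_0$. Taking $W_0$ to be the model itself shows that Theorem 3.1 holds when either information measure is at most $\gamma n$, for a suitable $\gamma$. Theorem 2.9 bounds both measures. Hence Corollary 3.5 holds with either measure, divided by the sample size, in place of $\mathtt{mem}$.

### 4.2 Worst-case learning and replicability

Fix $D$, a finite family $\mathcal H$ of rules, and a target error $\alpha_f\in[0,1]$ for each $f\in\mathcal H$. Here a learner may use a random seed that is shared by the two runs in Definition 3.2, as is usual for replicability.

**Corollary 4.2.** For all $m$ and $\varepsilon\in(0,1)$ there are $\gamma>0$ and $n_0$, independent of $D$ and $\mathcal H$, with the following property. Suppose that a learner with $n\ge n_0$ examples has error at most $\alpha_f$ and memorization at most $\gamma$ on every $f\in\mathcal H$. Then some learner with at most $(1+\varepsilon)n$ examples has error at most $\alpha_f+\varepsilon$ and disagreement at most $\varepsilon$ on every $f\in\mathcal H$. The same holds with memorization and disagreement exchanged.

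*Proof.* For every prior on $\mathcal H$, Lemma 3.3 with small enough $\delta$ gives a learner for which
$$\text{error}-\alpha_f+(2/\varepsilon)\cdot\text{disagreement}$$
has expectation at most $\varepsilon/2$. By the minimax theorem, some finite mixture of learners makes this at most $\varepsilon$ for every $f$. Let the seed choose the learner. Both claimed bounds follow.

For the converse, fix a prior. Lemma 3.4, averaged over the seed, gives $\mathtt{surv}_{n,T}\le\mathbf E\alpha_f+2T\gamma$. Apply Theorem 2.9 with $k=\lfloor\varepsilon n\rfloor$, choosing $T$ large and then $\gamma$ small. This bounds the expectation of the same expression, with memorization in place of disagreement, by $\varepsilon/2$. Memorization is convex in the learner, so the minimax argument applies again. ∎

### 4.3 Cost of privacy and its disparate effect

An algorithm that is $(\epsilon,\delta)$-differentially private under removal of an example has memorization at most $e^\epsilon-1+\delta$. Theorem 3.1 therefore applies to private learners with sufficiently small constant $\epsilon$ and $\delta$. It applies even if privacy is required only for $O(n)$ random predictions.

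The loss may depend on $x$, so we can multiply it by the indicator of a subgroup. The cost of avoiding memorization for that subgroup is then the accuracy it loses under retelling, in the sense of Corollary 3.5. The learner of Theorem 2.9 meets this bound for all subgroups at once, because its hint does not depend on the loss.

## 5 Discussion

We have shown that limited memorization, agreement across datasets and survival under retelling lead to the same attainable error. The equivalence holds for every prior and identifies the general form of the long tail in [Fel20].

The result has several limits. Our constructions know the prior and the input distribution, and need not be efficient. We measure error on a constant scale and memorization on a scale linear in $n$. The dependence on memorization is nearly linear in Theorem 2.5, but the proof of Theorem 3.1 requires $1/\gamma$ to be doubly exponential in a polynomial of $m$, $T$ and $1/\varepsilon$. We do not know whether a polynomial suffices. Finally, as with any leave-one-out definition, detecting a memorized example may require knowing the other examples. It is open whether an observer who knows only the data distribution can always detect them.

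## References

[ADHLR24] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML, 2024.

[AT26] Z. Assylbekov, R. Takhanov. Posterior frequencies and the cost of not fitting: a correction to a memorization lower bound. arXiv:2610.20402.

[BBFST21] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.

[BGH+23] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC, 2023.

[CB26] C. Cheng, R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.

[CDK22] C. Cheng, J. Duchi, R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. COLT, 2022.

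[CW16] B. Chazelle, C. Wang. Self-sustaining iterated learning. arXiv:1609.03960.

[Eat92] M. L. Eaton. A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. Annals of Statistics, 1992.

[EGH+26] E. Eaton, S. Goel, M. Hussing, et al. Model agreement via anchoring. Preprint, 2026.

[Fel20] V. Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020. arXiv:1906.05271.

[FKL25] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.

[FLT26] V. Feldman, X. Lyu, K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.

[FZ20] V. Feldman, C. Zhang. What neural networks memorize and why: discovering the long tail via influence estimation. NeurIPS, 2020.

[GK07] T. L. Griffiths, M. L. Kalish. Language evolution by iterated learning with Bayesian agents. Cognitive Science, 2007.

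[HIY25] M. Hopkins, R. Impagliazzo, C. Ye. Approximate replicability in learning. arXiv:2510.20200.

[KV95] A. Krogh, J. Vedelsby. Neural network ensembles, cross validation, and active learning. NIPS 7, 1995.

[LNR+24] M. Lukasik, V. Nagarajan, A. S. Rawat, A. K. Menon, S. Kumar. What do larger image classifiers memorise? TMLR, 2024.

[LWK94] J. S. Liu, W. H. Wong, A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika, 1994.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[SSZ+24] I. Shumailov et al. AI models collapse when trained on recursively generated data. Nature, 2024.

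[SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[YBHS24] J. Ye, A. Borovykh, S. Hayou, R. Shokri. Leave-one-out distinguishability in machine learning. ICLR, 2024.

## A Proof of Lemma 2.2

Write $W=(u_1,\dots,u_q)$, where $u_j=(x_j,a_j)$ is a query and its answer. By (2) and data processing, $I(W;f)\le n\ln m$. The chain rule gives an index $j$ with $I(u_j;f\mid u_{<j})\le n\ln m/q$. Draw a new label $y_j\sim f(x_j)$. Then
$$I(a_j;y_j\mid u_{<j},x_j)\le I(a_j;f\mid u_{<j},x_j)\le n\ln m/q.$$

We have $\mathbf E\,\ell(a_j,x_j,y_j)=\mathtt{err}_n(\mathcal A)$. Replace $a_j$ by an independent draw from its conditional law given $(u_{<j},x_j)$. By (1), this changes the expected loss by at most $\sqrt{n\ln m/(2q)}$. The new prediction uses only $u_{<j}$ and $x_j$, and the example $(x_j,y_j)$ is fresh relative to $u_{<j}$. So the same rule, applied to $W$ and a fresh test input, has the claimed error. ∎

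## B Proof of Lemma 4.1

We use Marton's inequality [Mar86]. It states that any distribution $\rho$ on $\{0,1\}^n$ can be coupled to the uniform distribution with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\rho\,\|\,\mathrm{uniform})/2}$.

Write $S=Z_U$ and $R=Z_{\bar U}$, where $\bar U$ is the bitwise complement of $U$. Then $R$ is fresh. Condition on $(f,W,Z)$, and let $\rho$ be the conditional law of $U$. The conditional law of $\bar U$ has the same divergence from uniform as $\rho$. Composing two couplings gives $U'\sim\rho$ at expected Hamming distance at most $\sqrt{2n\,\mathrm{KL}(\rho\,\|\,\mathrm{uniform})}$ from $\bar U$.

Set $S'=Z_{U'}$, $R'=Z_{\bar U'}$ and $J=\{i:U'_i=U_i\}$. Then $(f,W,S',R')$ has the law of $(f,W,S,R)$, and the two datasets have been exchanged outside $J$. By Jensen's inequality,
$$\mathbf E|J|\le\sqrt{2n\,I(W;U\mid Z,f)}\le n\sqrt{2\gamma}.$$
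These are the only properties of the coupling used in the information bound of Lemma 2.3. That bound now gives $I(W;f\mid R)\le n\varphi(\sqrt{2\gamma})$. ∎
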